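# Reverse Hashing in Almost Linear Time: Worst-Case List Recovery with an Order-Optimal Number of Hash Tables

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A sketch for network monitoring hashes each key to one bucket in each of $H$ tables and stores no keys. Naming the flows behind an anomaly then requires solving the Reverse Sketch Problem of Schweller et al.: given at most $t$ heavy buckets among the $m$ buckets of each table, list all keys in a universe of size $n$ that miss the heavy buckets in at most $r$ tables. In coding theory this is list recovery.

For any fixed $\varepsilon,\gamma>0$ and $t/m\le 1-\varepsilon$, we give a randomized construction with $H=O(\log n/\log(m/t))$ tables. This is optimal up to a constant factor when $t\le n^{0.99}$. With probability $1-o(1)$ over the hash functions, *every* instance with $1-r/H\ge t/m+\varepsilon$ has $O(t)$ solutions, and a deterministic algorithm lists them in time $O((t\log n)^{1+\gamma})$. When $m$ is at least a sufficiently large power of $t$, the dependence on $t$ improves to $t\,\mathrm{polylog}\,t$. This gives Monte Carlo codes of constant rate, over alphabets polynomial in the list size, that are list recoverable from errors in almost linear time in the worst case. We apply them to heavy change detection and to group testing with adversarial errors of both kinds.

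## I. Introduction

A monitor on a fast link can update only a few counters per packet, and it has no room for a table of flows. The $k$-ary sketch [2] meets both constraints. It is also linear, so records from different periods or routers can be added and subtracted. However, it reveals only which *buckets* changed, while an operator needs to know which *keys* changed.

Schweller et al. [1] isolated this step as the Reverse Sketch Problem and designed hash functions for it. Their modular hashing reverses a sketch of polylogarithmic size in time $n^{O(1/\log\log n)}$. The analysis assumes random-looking heavy buckets and a small number of them. Larger numbers are handled by a heuristic, and a second sketch checks the output. Their concern about attackers suggests a stronger goal: reversal that is fast and exact for every set of heavy buckets, even one chosen with knowledge of the hash functions.

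Coding theory has the same goal. The hash values of a key form a codeword, and the heavy buckets are the input lists of a list recovery problem. Most list recovery algorithms are designed for lists much shorter than the code, whereas a sketch may have thousands of heavy buckets and a handful of tables. Doron and Wootters [3] asked for codes of constant rate and polynomial alphabet with linear output size and recovery time linear in both the list size and the block length. They made progress for random encodings and restricted lists. A recent paper records their goal as open, even for $r=0$ [4].

We address three questions.

- Can reversal take time almost proportional to the size of its output?
- Can it do so on every instance, when a key may miss a constant fraction of the tables?
- Must the sketch pay for this with asymptotically more or larger tables?

The answers are yes, yes and no. We make the following contributions.

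- We solve the Reverse Sketch Problem in time $O((t\log n)^{1+\gamma})$ with $O(\log n/\log(m/t))$ tables, whenever the required agreement exceeds the density $t/m$ by a constant (Theorem 1).
- For $m=(2t)^{O(1)}$ large enough, the construction is a code of constant rate with recovery time $tH^{1+\gamma}\mathrm{polylog}\,t$ and encoding time $H^{1+\gamma}\mathrm{polylog}\,t$. It meets the goal of [3] up to the factor $H^\gamma\mathrm{polylog}\,t$, and it also tolerates errors.
- We obtain a change detector that needs no verifier sketch, and a group testing scheme with the optimal order of tests under both kinds of adversarial error (Section V).

The results have limits. The construction is Monte Carlo, and we cannot efficiently certify that it succeeded. The constants are large, and the rate is a small constant rather than capacity. The hash functions occupy $O((t\log n)^{1+\gamma})$ bits of read-only memory, so optimality of $H$ refers to counter updates only. We report no experiments.

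Section II states the problem and the main theorem. Section III develops the tools for hashing, and Section IV gives the reversal algorithm. Section V presents applications, Section VI reviews related work, and Section VII concludes.

## II. Overview

### A. Data Stream Model and the Sketch

Keys come from $[n]=\{0,\dots,n-1\}$. A sketch has hash functions $h_1,\dots,h_H:[n]\to[m]$, and an update $(x,a)$ adds $a$ to each counter $T[i][h_i(x)]$. If $\Delta[x]$ is the change of key $x$ between two periods, the difference of the two sketches holds
$$T[i][j]=\sum_{x:\,h_i(x)=j}\Delta[x].$$
Logarithms are to base 2, and time is counted in bit operations with random access to memory.

### B. Problem Formulation

**The Reverse Sketch Problem** [1]

*Input:* An integer $r$ and sets $R_1,\dots,R_H\subseteq[m]$, each of size at most $t$.

*Output:* Every $x\in[n]$ with $h_i(x)\in R_i$ for at least $H-r$ values of $i$.

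*Theorem 1:* For all $\varepsilon,\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $n$ be sufficiently large, let $1\le t<m\le n$, and let $t/m\le1-\varepsilon$. There is a randomized construction of $H\le C\log n/\log(m/t)$ hash functions such that, with probability $1-o(1)$ as $n\to\infty$:

1. Every instance with $1-r/H\ge t/m+\varepsilon$ has at most $Ct$ solutions.
2. A deterministic algorithm lists them in time $O((t\log n)^{1+\gamma})$. If $m\ge t^C$, it takes time $O(t(\log n)^{1+\gamma}\log^C(2t))$.

All $H$ hash values of a key are computed in time $O((\log n)^{1+\gamma}\log^C(2t))$. The functions are stored in $O((t\log n)^{1+\gamma})$ bits and sampled in time $t^{1+\gamma}\mathrm{polylog}\,n$.

### C. Tightness

Suppose that every instance with parameter $r$ has at most $L$ solutions. Choose random $t$-element sets in the first $H-r$ tables. On average $n(t/m)^{H-r}$ keys hit all of them, so
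$$H\ \ge\ \frac{\log(n/L)}{\log(m/t)} .$$
Thus $H$ in Theorem 1 is optimal up to a constant factor for $t\le n^{0.99}$. Any $t$ keys can be made solutions, so writing the output can already take time $t\log n$.

### D. Architecture

The proof has five stages.

1. We build a slow scheme, with decoding time polynomial in $t$ (Section III-D).
2. We show that a *checksum* of the key, much shorter than the key, reduces lists of size $t$ to lists whose size does not depend on $t$. Only these reach the slow scheme (Sections IV-B to IV-D).
3. The checksum is itself hashed and recovered recursively (Section IV-E).
4. Concatenation makes the time almost linear in the key length (Section IV-F).
5. A form of modular hashing shrinks the tables (Section IV-G).

The second stage is the main new step.

## III. Streaming Data Recording

### A. Schemes and Costs

A *$(k,H,s)$-scheme* is a tuple of maps $f_1,\dots,f_H:\{0,1\}^k\to\{0,1\}^s$. We call the values *symbols*. Keys and symbols may be padded with zeros.

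A *$t$-instance* is a tuple of lists $R_i$ of at most $t$ symbols each. There are at most $2^{2tHs}$ of them. A key $x$ is a *$\beta$-suspect* if $f_i(x)\in R_i$ for at least $\beta H$ tables. A *$(\beta,t)$-decoder* is a deterministic algorithm that, on every $t$-instance, outputs a set containing all $\beta$-suspects. Other keys can then be removed by evaluating the scheme.

We use two known facts.

*Fact 1* (expanders; see [5]): For every $\theta>0$ there is an even $d$ such that, for every power of two $H$, one can build in time $\mathrm{poly}(H)$ a $d$-regular multigraph on $H$ vertices satisfying
$$\bigl|e(A,B)-d|A||B|/H\bigr|\le\theta d\sqrt{|A||B|}\tag{1}$$
for all vertex sets $A,B$. Here each vertex has $d$ *ports* (edge ends), and $e(A,B)$ counts the ports at $A$ whose edges lead into $B$. In particular,
$$e(A,B)=0\ \Longrightarrow\ |A||B|\le\theta^2H^2.\tag{2}$$

*Fact 2* (Kedlaya and Umans [6]): For every fixed $\gamma>0$, a polynomial of degree less than $L$ over $\mathbb{GF}(2^S)$ can be preprocessed in time and space $O((LS)^{1+\gamma})$ so that each evaluation takes time $O(S^{1+\gamma}\log^{O(1)}(2L))$.

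All our $L$-wise independent functions are random polynomials stored in this way, with truncated output.

In Lemmas 4 to 8, a large parameter $\lambda$ bounds the number of tables. There we count *operations*. An operation is a copy, comparison, dictionary access, field operation or hash evaluation on strings of $S=O(Hs)$ bits. It costs time $O(S^{1+\gamma}\log^{O(1)}(t\lambda))$. In each of these lemmas, the number of hash functions and their independence are bounded by the stated cost of decoding, and the number of functions is at most $\lambda^{O(1)}$.

Each construction in these lemmas has $\mathrm{polylog}\,\lambda$ random ingredients, and each ingredient fails with probability at most $\lambda^{-2}$. The lemmas therefore hold with probability $1-o(1)$ as $\lambda\to\infty$, for all instances at once.

### B. Combining Schemes

To *concatenate* two schemes, hash each symbol of the outer one with the inner one. The next lemma is standard; its second part is from [7].

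*Lemma 1:*

(a) Suppose the inner scheme has a $(\beta_1,t)$-decoder with at most $t'$ outputs, and the outer scheme has a $(\beta_2,t')$-decoder. Then their concatenation has a $(\beta_1+\beta_2,t)$-decoder.

(b) For every $\beta>0$ there is a $d$ with the following property. If $H$ is a power of two, a $(k,H,s)$-scheme with a $(1/2,dt)$-decoder can be *bundled* into a $(k,H,ds)$-scheme with a $(\beta,t)$-decoder.

*Proof:* (a) Decode each inner block, and then the outer scheme. A $(\beta_1+\beta_2)$-suspect has agreement at least $\beta_1$ in at least a $\beta_2$ fraction of the blocks.

(b) Take the graph of Fact 1 with $\theta^2\le\beta/2$. Table $i$ stores the old symbols of its $d$ neighbors. For each old table, collect the at most $dt$ values claimed for it by its neighbors' lists. For a $\beta$-suspect, (2) shows that at most $H/2$ old tables have no agreeing neighbor. ■

Short keys can be decoded by exhaustive search.

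*Lemma 2:* For every $\varepsilon>0$ there is a $C$ with the following property. Let $\beta\ge t/m+\varepsilon$ and $H=\lceil Ck/\log(em/t)\rceil$. Except with probability $2^{-k}$, uniformly random maps $f_1,\dots,f_H:\{0,1\}^k\to[m]$ have at most $Ct$ $\beta$-suspects on every $t$-instance.

*Proof:* Put $z=\log(em/t)$. There are at most $2^{tHz}$ instances. The relative entropy between $\beta$ and $t/m$ is at least $\max\{2\varepsilon^2,\varepsilon\log(m/t)-1\}\ge cz$, for some $c=c(\varepsilon)\in(0,1]$. By the Chernoff bound, a key is a suspect for a fixed instance with probability at most $2^{-cHz}$.

Let $L=\lceil4t/c\rceil$ and $C\ge5/c$. Some instance has $L$ suspects with probability at most $2^{tHz+kL-cHzL}\le2^{-tHz}\le 2^{-k}$. ■

### C. Tags

*Lemma 3:* Suppose each of at most $2^B$ instances specifies at most $M$ strings and, for each of them, at most $M$ admissible tags. Let $g$ be an $L$-wise independent function with $\tau$-bit values, where $\tau\ge4\log M$ and $L\ge4B/\tau$. Except with probability $2^{-B}$, in every instance fewer than $L$ specified strings $y$ have an admissible tag $g(y)$.

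*Proof:* The failure probability is at most $2^BM^L(M2^{-\tau})^L\le2^{B-\tau L/2}$. ■

To *prune* a scheme, we use only keys of the form $(x,g(x))$ and let the decoder check the tag. By Lemma 3, a decoder with at most $M$ outputs then has fewer than $L$.

### D. A Slow Scheme

The following auxiliary scheme alternates prefix tags, as in sequential hashing [8], with redistribution of symbols along expanders, as in [9].

*Lemma 4:* There are absolute constants $\eta>0$ and $C$ with the following property. For every power of two $H\le\lambda$ and every $s\ge C\log(t\lambda)$, there is a $(\lceil Hs/2\rceil,H,s)$-scheme with a $(1-\eta,t)$-decoder. Evaluation and decoding take $(t\lambda)^{O(1)}$ operations.

*Proof:* Let $H=2^J$. Level $j$, for $0\le j\le J$, consists of $H_j=H/2^j$ words of $s_j$ bits. Level $J$ is the key, and level 0 consists of the hash values, so $s_0=s$. For a large absolute constant $C_0$, put
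$$d_j=(j+200)^2,\quad \eta_j=d_j^{-2},\quad \eta=\eta_0,\quad \tau=\lfloor s/C_0\rfloor,\quad L=24C_0tH .$$

*Encoding.* Encode each word of level $j+1$ by a Reed–Solomon code that corrects 60 erasures, giving symbols $c_1,\dots,c_{2d_j}$ of $b_j$ bits. The $i$th *piece* consists of $c_i$ together with the $\tau$-bit tags
$$g_{j,i,E}\bigl((c_a)_{a\le i,\ a\notin E}\bigr),\qquad E\subseteq\{1,\dots,i-1\},\ |E|\le60 .$$
The functions $g_{j,i,E}$ are drawn independently, and each is $L$-wise independent. A random bijection places the pieces into slots, with $d_j$ slots in each word of level $j$.

The lengths fit if $b_j=\lfloor s_j/d_j\rfloor-(2d_j)^{60}\tau$ and $s_{j+1}=(2d_j-60)b_j$. Then
$$s_{j+1}\ge2s_j\bigl(1-30/d_j-(2d_j)^{61}\tau/s_j\bigr).$$
If $s_j\ge2^{j-1}s$ at all earlier levels, the subtracted terms sum to at most $1/2$ when $C_0$ is large. By induction, $s_j\ge2^{j-1}s$ for all $j$. In particular $s_J\ge Hs/2$, and the fields $\mathbb{GF}(2^{b_j})$ are large enough.

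*The placement.* Let $a=\lfloor\eta_jH_j\rfloor$. We need that, for every set of $a$ words of level $j$, at most $a/3$ words of level $j+1$ have more than 60 pieces in the set. This is trivial for $a=0$.

Otherwise let $p=a/H_j$ and $X=\binom{H_j}{a}$. Then $X\le p^{-2a}$ and $2d_jp\le2\sqrt p\le p^{1/3}$. Take a union bound over the set, over $\lfloor a/3\rfloor+1$ offending words, and over 61 pieces of each. The failure probability is at most
$$X^2(2d_jp)^{61a/3}\le X^2p^{6a}\le1/X .$$
If $X\ge\lambda^2$, this suffices. If not, test the property exhaustively and resample, up to $O(\log\lambda)$ times.

*Decoding.* We compute, level by level, a list of at most $t'=L(2d_J)^{60}$ values for each word. The lists of level $j$ give a list for each piece.

For a word of level $j+1$, try every set $E$ of 60 erased positions. Scan the positions $i\notin E$ in increasing order. Extend each surviving partial string by each listed value of piece $i$, and keep the result if that value carries the correct tag for $E\cap\{1,\dots,i-1\}$. Keep at most $L$ distinct survivors. At the end, fill in the erasures.

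The limit $L$ never removes anything. Indeed, the strings tested against $g_{j,i,E}$ and their admissible tags depend only on the input, the word, and functions used earlier. Lemma 3 applies with $M=Lt'$ and $B=3tHs$, since $\tau\ge4\log M$ for large $C$.

Now fix a $(1-\eta)$-suspect, and call a word *missed* if its true value is not in its list. A word with at most 60 pieces in missed words is recovered by a suitable $E$. If at most $\eta_jH_j$ words of level $j$ are missed, then at most $\eta_jH_j/3\le\eta_{j+1}H_{j+1}$ words of level $j+1$ are missed. Since $\eta_JH_J<1$, the key is recovered. ■

## IV. Reverse Hashing

### A. Why Merging Lists Is Too Slow

The decoder of Lemma 4 joins two lists by testing all pairs. A short name shared by matching entries would speed this up on typical inputs. An attacker, however, can fill both lists with entries that have the same name.

Our remedy is to let the attacker choose the lists, and then to choose, for each entry, the coordinates by which it will be looked up. A checksum guarantees that every entry has some usable coordinates. Expansion guarantees that these suffice, wherever they lie.

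### B. Ownership

Let $Y'$ be a set of strings with $d$ coordinates, and let $\Lambda$ be a constant. Call coordinate $p$ of $y\in Y'$ *light in $Y'$* if at most $\Lambda$ members of $Y'$ agree with $y$ at $p$.

*Lemma 5:* Suppose every nonempty $Y'\subseteq Y$ has a member with at least $a$ coordinates that are light in $Y'$. In $O(|Y|d)$ operations one can compute sets $\mathrm{Own}(p,c)\subseteq Y$, each of size at most $\Lambda$, such that every $y\in Y$ lies in $\mathrm{Own}(p,y_p)$ for at least $a$ coordinates $p$.

We say that $y$ *owns* these coordinates.

*Proof:* Repeatedly delete a member that has at least $a$ light coordinates in the remaining set. The first time that at most $\Lambda$ remaining members have value $c$ at $p$, record them as $\mathrm{Own}(p,c)$. Each member has been recorded at all its light coordinates by the time it is deleted. Counters for the pairs $(p,c)$ and for the members give the running time. ■

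### C. Algorithm for a Known Checksum

*Lemma 6:* For every $\delta\in(0,1/2]$ there is a $C$ with the following property. Let $H\le\lambda$ be a power of two, let $t\le Q$, and let $u\ge C\log(Q\lambda)$. There are a $(Hu,H,Cu)$-scheme and a checksum
$$\sigma:\{0,1\}^{Hu}\to\{0,1\}^{H\lfloor\delta u\rfloor},$$
both evaluated in $\lambda^C$ operations, and an algorithm as follows. Given a $t$-instance and a set $\mathcal S$ of at most $Q$ strings, it uses $Q\lambda^C$ operations and outputs at most $t\lambda^C$ keys. These include every $1/4$-suspect $x$ with $\sigma(x)\in\mathcal S$.

We describe the construction here and complete the proof in Section IV-D. With $\eta$ from Lemma 4, put $\kappa=\delta/80$ and $\Lambda=\lceil1/\kappa\rceil$. Choose $\theta$ with
$$\theta\le\kappa/8,\qquad 40\theta^2/\kappa\le\eta .$$
Take the graph of Fact 1, with the tables as vertices, and orient it so that each vertex has $d/2$ outgoing edges. Put
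$$b=\lceil4u/d\rceil,\qquad \ell=d(1+d\Lambda)^{\log H+1}=\lambda^{O(1)} .$$
For large $C$ we have $db\le5u$.

*Words.* Hash $x$ by the slow scheme for list size $\ell$, obtaining symbols $z_1,\dots,z_H$ of $db/2\ge2u$ bits. Cut $z_v$ into blocks of $b$ bits and write them on the outgoing edges of $v$. The *word* $y_v(x)$ consists of the $d$ blocks at the ports of $v$. It determines $z_v$, and the words at the two ends of an edge share its block.

*Checksum.* Let $g$ be a $dt$-wise independent function with $\lfloor\delta u\rfloor$-bit values. Set $\sigma(x)=(g(y_v(x)))_v$.

*Symbols.* Let $\nu_1,\dots,\nu_H$ be independently drawn $Q$-wise independent functions with $64u$-bit values. Table $i$ stores the words of the $d$ neighbors of $i$, together with the *name* $\nu_i(\sigma(x))$. This takes at most $(5d+64)u$ bits.

REVERSE_WITH_CHECKSUM$(R_1,\dots,R_H,\mathcal S)$

1. For each vertex $v$, let $Y_v$ be the set of at most $dt$ words claimed for $v$ in its neighbors' lists. Split $Y_v$ by the value of $g$. Apply Lemma 5 to each class, with the ports as coordinates and $a=\kappa d$. Write $\mathrm{Own}_{v,w}$ for the result on the class with tag $w$.
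2. Apply Lemma 5, with threshold 1 in place of $\Lambda$ and $a=7H/8$, to the name vectors $(\nu_i(\sigma))_i$ for $\sigma\in\mathcal S$. Each name in each table now has at most one owner.
3. For each table $i$, and each entry of $R_i$ whose name has an owner $\sigma$:
   - (a) Let $W$ be the set of (vertex, word) pairs in the entry.
   - (b) Repeat $\log H+1$ times. For each $(v,y)\in W$ and each port of $v$, let $c$ be the block of $y$ at that port. Let the edge end at port $p$ of vertex $v'$. Add $(v',y')$ to $W$ for all $y'\in\mathrm{Own}_{v',\sigma_{v'}}(p,c)$.
   - (c) Form lists for $z_1,\dots,z_H$ from $W$. Run the slow decoder and output its results.

### D. Analysis

*Proof of Lemma 6:* We check the hypotheses of Lemma 5, then the cost, and then correctness.

*Step 1 is valid.* Let $2\le j\le dt$. Consider $j$-tuples of distinct words that contain at most $2\kappa dj$ distinct (port, block) pairs. Such a tuple is determined by giving, for each word and port, the first word with the same block there, and then the distinct blocks. The number of tuples is therefore at most
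$$j^{dj}\,2^{2\kappa dbj}\le2^{\delta uj/8}\cdot2^{\delta uj/8},$$
for large $C$. The words of a tuple all have the same tag with probability $2^{-\lfloor\delta u\rfloor(j-1)}\le2^{-(\delta u-1)j/2}$. Summing over $j$, no such tuple has a common tag, except with probability $\lambda^{-2}$.

Hence any $j\ge2$ words from one class contain more than $2\kappa dj$ distinct pairs. Fewer than $dj/\Lambda\le\kappa dj$ pairs are shared by more than $\Lambda$ of the words. So more than $\kappa dj$ pairs are light, and some word has at least $\kappa d$ light ports. The case $j=1$ is trivial.

*Step 2 is valid.* Fix $j\le Q$ distinct checksums and reveal their $jH$ names one at a time. A name repeats an earlier name in the same table with probability at most $Q2^{-64u}\le2^{-32u}$. There are at least $jH/16$ repeats with probability at most $2^{jH}2^{-2ujH}$.

There are at most $2^{ujH}$ choices of the checksums. Except with probability $\lambda^{-2}$, every choice therefore has fewer than $jH/16$ repeats. Then fewer than $jH/8$ of the names are shared, so some checksum has an unshared name in at least $7H/8$ tables.

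*Cost.* Steps 1 and 2 take $Q\lambda^{O(1)}$ operations. Step 3 makes at most $tH$ searches. Each round multiplies $|W|$ by at most $1+d\Lambda$, so $|W|\le\ell$. Each search thus takes $\lambda^{O(1)}$ operations and outputs $\lambda^{O(1)}$ keys.

*Correctness.* Fix a $1/4$-suspect $x$ with $\sigma(x)\in\mathcal S$, and write $y_v=y_v(x)$. Let $A$ be the set of tables in which $x$ agrees with the lists. Let $B_0$ be the set of vertices with no neighbor in $A$. By (2), $|B_0|\le4\theta^2H$. For $v\notin B_0$ we have $y_v\in Y_v$, so $y_v$ owns at least $\kappa d$ ports in its class. Call these the *owned ports* of $v$.

We first discard vertices that depend too much on $B_0$. Start with $B=B_0$. Repeatedly add a vertex that has more than $\kappa d/2$ owned ports leading into $B$. If $B_0$ is empty, nothing is added. Otherwise, suppose that $|B|$ reaches $2|B_0|$. At that moment $e(B,B)\ge\kappa d|B|/4$, and (1) gives
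$$\kappa/4\le|B|/H+\theta\le8\theta^2+\theta .$$
This contradicts $\theta\le\kappa/8$. So the process stops with $|B|\le8\theta^2H$. Let $U$ be the complement of $B$. Every vertex of $U$ has at least $\kappa d/2$ owned ports leading into $U$.

Next fix $v\in U$. Let $P_0=\{v\}$. Obtain $P_{j+1}$ from $P_j$ by adding all vertices of $U$ to which owned ports of $P_j$ lead. Then $e(P_j,P_{j+1})\ge\kappa d|P_j|/2$, so (1) gives
$$\frac\kappa2\le\frac{|P_{j+1}|}{H}+\theta\sqrt{\frac{|P_{j+1}|}{|P_j|}} .$$
Thus either $|P_{j+1}|\ge\kappa H/4$ or $|P_{j+1}|\ge4|P_j|$. It follows that $P(v)=P_{\log H+1}$ has at least $\kappa H/4$ vertices.

Consider a search that uses the checksum $\sigma(x)$. Suppose an owned port of $v'$ leads to $v''$, and $W$ contains $(v'',y_{v''})$. The next round looks up the shared block and adds $(v',y_{v'})$. Therefore the search finds $(v,y_v)$ whenever it starts with the true word of some vertex in $P(v)$.

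Call table $i$ *usable* if $i\in A$ and $\sigma(x)$ owns $i$. At least $H/4-H/8=H/8$ tables are usable. For each of them, Step 3 starts a search with the checksum $\sigma(x)$ and the true words of all neighbors of $i$.

By (2), for each $v\in U$ at most $4\theta^2H/\kappa$ tables have no neighbor in $P(v)$. By averaging, some usable table fails in this way for at most $32\theta^2H/\kappa$ vertices of $U$. Its search finds the true word at all but
$$8\theta^2H+32\theta^2H/\kappa\le\eta H$$
vertices. The slow decoder then outputs $x$. ■

### E. Recovering the Checksum

The checksum is a shorter key, so we recover it recursively. Storing every level of the recursion in every symbol would make the symbols too long. We first use that simple recursion for a constant number of tables. The result then serves to shorten the symbols at each level of the full recursion, in the manner of Spielman's codes [10].

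*Lemma 7:* For every integer $c\ge1$ there are a power of two $K\ge2$ and a constant $C$ with the following property. For $s\ge C\log(t\lambda)$ there is a $(cs,K,s)$-scheme with a $(1/4,t)$-decoder that has at most $Ct$ outputs. Decoding takes $t\lambda^C$ operations and evaluation takes $\lambda^C$.

*Proof:* Let $C'\ge1$ be the constant of Lemma 6 for $\delta=1/2$. Let $K\ge4c(2C'+1)$ be a power of two, and let $u=\lfloor s/(2C'+1)\rfloor$. Put $u_j=\lfloor u/2^j\rfloor$ and $Q=t\lambda^{C'}$.

Start from a key $x_0$ of $Ku\ge2cs$ bits. For $0\le j<\log K$, apply Lemma 6 with $K$ tables and parameter $u_j$ to $x_j$, and let $x_{j+1}$ be its checksum. The condition on $u_j$ holds for large $C$. The last checksum has at most $u$ bits. Table $i$ stores the $i$th symbol of every level, together with the last checksum in full. This takes at most $(2C'+1)u\le s$ bits.

To decode, read at most $tK\le Q$ candidates for the last checksum from the lists. Then apply Lemma 6 level by level, using each output as the next set $\mathcal S$. Each output has size at most $Q$.

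Finally prune with a tag of $cs$ bits. Lemma 3, with $B=2tKs$, leaves $O(t)$ outputs. ■

*Lemma 8:* There are an absolute constant $C$ and an absolute power of two $K$ with the following property. For every power $H\le\lambda$ of $K$ and every $u\ge C\log(t\lambda)$, there is a $(Hu,H,Cu)$-scheme with a $(1/2,t)$-decoder. Decoding takes $t\lambda^C$ operations and evaluation takes $\lambda^C$.

*Proof:* Choose constants in this order:

- $d$ from Lemma 1(b), for $\beta=1/4$;
- $K$ and $C_1$ from Lemma 7, for $c=2d$;
- $C_2$ from Lemma 6, for $\delta=1/K$.

Take them to be integers and put $s=C_2Ku$. We build a $(Hu,H,s)$-scheme by induction on $H$. For $H=1$, use the identity.

For $H>1$, let $H'=H/K$ and $t'=dC_1t$. Apply Lemma 6 with $H'$ tables, list size $t'$, and $Ku$ in place of $u$. This gives symbols $f_i(x)$ of $s$ bits and a checksum $\sigma(x)$ of $H'u$ bits. Let $f'_i$ be the inductive scheme for $H'$ tables and list size $t'$.

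Form the pairs $(f_i(x),f'_i(\sigma(x)))$, bundle them into symbols of $2ds$ bits, and concatenate with the scheme of Lemma 7. The result has $H'K=H$ tables and symbols of $s$ bits.

By the proof of Lemma 1, the inner decoder and unbundling turn a $t$-instance into a $t'$-instance for the pairs, and every $1/2$-suspect remains a $1/2$-suspect. One recursive call on the second components gives a set $\mathcal S$ containing $\sigma(x)$. Lemma 6 on the first components then gives $x$.

All list sizes in the recursion are at most $t^*=t(dC_1)^{\log_KH}=t\lambda^{O(1)}$. Each level outputs at most $t^*\lambda^{C_2}$ keys, regardless of the size of $\mathcal S$. We can therefore use $Q=t^*\lambda^{C_2}$ at every level, and all conditions on $u$ and $s$ hold for large $C$. Evaluation and decoding each make one recursive call, so the costs of the levels add. ■

### F. Long Keys

*Theorem 2:* For all $\beta,\gamma\in(0,1)$ there is a $C$ with the following property. If $C\log(tk)\le s\le k$, there is a randomized $(k,H,s)$-scheme with $H\le Ck/s$. With probability $1-o(1)$ as $k\to\infty$, it has a $(\beta,t)$-decoder with at most $Ct$ outputs and running time $O(tk^{1+\gamma}\log^C(2t))$. Evaluation takes time $O(k^{1+\gamma}\log^C(2t))$, and the description has $O((tk)^{1+\gamma})$ bits.

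*Proof:* Let $c$ be the absolute exponent of $\lambda$ in Lemma 8. Put $\lambda=k^{\gamma/(4c)}$ and $J=\lceil8c/\gamma\rceil+1$. Use Fact 2 with $\gamma/4$.

Bundle the scheme of Lemma 8 to reach agreement $\beta/J$, and prune it with half of the key used as the tag. Neither step changes the exponent $c$. For some constant $C'$, this gives a *block scheme* for every power $G\le\lambda$ of $K$ and every $s'\ge C'\log(t\lambda)$. It has $G$ tables, symbols of $s'$ bits and keys of $\lceil Gs'/C'\rceil$ bits. Its $(\beta/J,t)$-decoder has at most $C't$ outputs and uses $O(t\lambda^c)$ operations.

Concatenate block schemes, starting from the innermost symbol length $s_0=s$. The key length $s_{j+1}$ of one level is the symbol length of the next. At each level use the largest allowed $G$, unless that reaches key length $k$. In that case use the smallest $G$ that does so, and stop.

Each level but the last multiplies the length by at least $\lambda/(KC')\ge\sqrt\lambda$, so there are at most $J$ levels. Each level loses a constant factor in rate and in list size. Hence $H=O(k/s)$, all lists have size $O(t)$, and Lemma 1(a) gives agreement $\beta$.

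Level $j$ has $O(k/s_{j+1})$ blocks, and its operations act on strings of $O(s_{j+1})$ bits. Since $s_{j+1}=O(k)$, the level is decoded in time $t\lambda^ck^{1+\gamma/4}\log^{O(1)}(tk)$. Evaluation is bounded in the same way, without the factor $t$. All blocks of a level share their hash functions, so Fact 2 gives the bound on the description. ■

### G. Small Tables

Theorem 2 needs $m\ge t^C$. Exhaustive search on an inner block would reduce $m$, but would cost time $t^C$. We first shorten the symbols to about $\log t$ bits. As in modular hashing [1], a symbol will consist of $q$ words. The decoder conditions on a prefix of the words, in the spirit of direct product decoding [11].

*Lemma 9:* Fix $\beta,\gamma\in(0,1)$ and $c\ge1$. For large $t$ there is a randomized scheme with keys of $\lceil c\log t\rceil$ bits, $O(1)$ tables, and symbols of at most $(1+\gamma)\log t$ bits. With probability $1-o(1)$ as $t\to\infty$, it has a $(\beta,t)$-decoder running in time $O(t^{1+\gamma})$. Evaluation takes time $\mathrm{polylog}\,t$, and the description has $O(t^\gamma)$ bits.

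*Proof:* Let $\gamma'=\gamma/10$ and $\beta'=\beta\gamma'$. For a large constant $q$, put $\ell=\lceil t^{1/((1-2\gamma')q)}\rceil$.

Concatenate the scheme of Theorem 2 with that of Lemma 2, each with agreement $\beta'/2$. Give the outer scheme list size $O(\ell)$ and symbols of $\lceil3C\log\ell\rceil$ bits, where $C$ is its constant. Give the inner scheme list size $\ell$ and symbols of $\lceil(1+\gamma')\log\ell\rceil$ bits, and decode it exhaustively.

The result is a scheme $E_1,\dots,E_N$ with $N=O(1)$ and a $(\beta',\ell)$-decoder. Its decoding time and description size are $O(\ell^{c_0})$, where $c_0$ does not depend on $q$ or $c$. Choose $q$ so large that $\ell^{c_0}=O(t^{\gamma/2})$.

The new scheme has one table for each $v\in\{1,\dots,N\}^q$, with symbol $(E_{v_1}(x),\dots,E_{v_q}(x))$. For large $t$ this has at most $(1+\gamma)\log t$ bits.

To decode, insert into a trie the sequence $(v_1,a_1),\dots,(v_q,a_q)$ for every table $v$ and every entry $a$ of its list. Call a child *heavy* if it has at least a $1/\ell$ fraction of its parent's leaves. At each internal node, form an $\ell$-instance for $E$ by putting $a$ into list $i$ for each heavy child $(i,a)$. Run the decoder of $E$ on it. There are $O(t)$ nodes, which gives the time bound.

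Let $x$ be a $\beta$-suspect. If $x$ agrees with table $v$, its path in the trie reaches a leaf. The trie has at most $tN^q<\ell^{(1-\gamma')q}$ leaves when $t$ is large, and each step that is not heavy divides the number of leaves by more than $\ell$. So the path has at least $\gamma'q$ heavy steps.

For a uniformly random $v$, the expected number of heavy steps is therefore at least $\beta'q$. Hence for some $j$ and some prefix $v_1,\dots,v_{j-1}$, step $j$ is heavy for at least a $\beta'$ fraction of the choices of $v_j$. At the corresponding node, $x$ is a $\beta'$-suspect for $E$ and is output. ■

### H. Proof of Theorem 1

Let $k=\lceil\log n\rceil$ and $\beta=t/m+\varepsilon$. We may assume $\gamma\le1/2$. It suffices to prove the bounds with $O(\gamma)$ in place of $\gamma$.

We first build a scheme for keys of $13k$ bits. Let $C_1$ be the constant of Lemma 2 for $\varepsilon/2$, and let $C_2$ be the constant of Theorem 2 for agreement $\varepsilon/4$.

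*Case 1: $\lfloor\log m\rfloor\ge C_2\log(13tk)$.* Use Theorem 2 with $s=\lfloor\log m\rfloor$. It has $O(k/\log m)$ tables and meets both time bounds.

*Case 2: otherwise.* Put $t_1=\lceil C_1t+k^\gamma\rceil$ and $t_2=\lceil t_1^{1+2\gamma}\rceil$. Let $s=\lceil C_2\log(t_2k^2)\rceil$. Then $s=\Theta(\log t_1)$, $s=O(k)$ and $\log m=O(\log t_1)$. Concatenate three schemes.

- The outer scheme is from Theorem 2, with agreement $\varepsilon/4$, list size $t_2$ and symbols of $s$ bits. Its keys are padded to $\max\{13k,s\}$ bits. It has $O(k/s)$ tables.
- The middle scheme is from Lemma 9, with agreement $\varepsilon/4$ and list size $t_1$. It has $O(1)$ tables and, for large $n$, at most $t_2$ outputs.
- The inner scheme is from Lemma 2, with agreement $\beta-\varepsilon/2$ and $m$ buckets. It has $O(\log t_1/\log(m/t))$ tables and at most $t_1$ outputs. Its keys have at most $(1+\gamma)\log t_1$ bits, so it can be stored in full and decoded exhaustively in time $t_1^{1+\gamma}\mathrm{polylog}\,t_1$.

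By Lemma 1(a), the result has a $(\beta,t)$-decoder. It has $O(k/\log(m/t))$ tables, and its decoding time and description size are $(tk)^{1+O(\gamma)}$. If $m\ge t^C$ for a large enough $C$, then Case 2 forces $t=O(k)$. The time is then $tk^{1+O(\gamma)}$, as required.

In both cases the decoder has at most $n^3$ outputs. Prune with a function $g$ that has $12k$-bit values, and let $h_i(x)$ be the $i$th hash value of $(x,g(x))$. The number of instances is at most $2^B$ for some $B$ with $k\le B=O(tk)$, because $H\log(em/t)=O(k)$. By Lemma 3, $O(t)$ outputs remain.

For use below, we take $g$ to be $O(t\log k)$-wise independent, which changes no bound. Evaluating the hash functions on the remaining keys gives the exact answer for any permitted $r$.

Sampling consists of drawing and preprocessing the polynomials and random tables, constructing the fields and graphs, and running the tests in Lemma 4. This takes time $t^{1+O(\gamma)}\mathrm{polylog}\,n$. ■

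## V. Applications

### A. Heavy Change Detection without a Verifier

Let $D=\sum_x|\Delta[x]|>0$. Estimate $\Delta[x]$ by the lower median $\hat\Delta[x]$ of the counters $T[i][h_i(x)]$.

*Corollary 1:* Fix $\gamma>0$. Let $0<\phi<1$ and $36/\phi\le m\le n$. There is a randomized sketch with $H=O(\log n/\log(\phi m))$ tables of $m$ counters with the following properties.

(a) With probability $1-o(1)$, the following holds for all $\Delta$ and all given thresholds $\Theta\ge\phi D$. There are $O(1/\phi)$ keys with $|\hat\Delta[x]|\ge3\Theta/4$. After one scan of the counters, they are listed in time $O((\phi^{-1}\log n)^{1+\gamma})$.

(b) For each fixed $\Delta$, with probability $1-o(1)$, every key satisfies $|\hat\Delta[x]-\Delta[x]|\le\phi D/4$. The list in (a) then contains every key with $|\Delta[x]|\ge\Theta$ and no key with $|\Delta[x]|<\Theta/2$.

*Proof:* Use Theorem 1 with $t=\lceil8/\phi\rceil$ and $\varepsilon=1/4$.

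(a) Each table has at most $t$ counters of magnitude at least $3\Theta/4$. A key with $|\hat\Delta[x]|\ge3\Theta/4$ hits such counters in at least half of the tables. Reverse the sketch and check the estimates.

(b) Fix all random choices except $g$, and assume that they succeeded. Call $x$ *noisy* if, in at least half of the tables, the other keys in its bucket have total absolute change above $\phi D/4$. If $x$ is not noisy, its estimate is accurate.

For the analysis, draw $Z=\lceil32\ln(2H)/\phi\rceil$ keys independently, choosing $y$ with probability $|\Delta[y]|/D$. Let $R_i$ be the set of buckets of table $i$ that receive at least $\phi Z/8$ samples different from $x$. Then $|R_i|\le t$.

If $x$ is noisy, a Chernoff bound puts each of its noisy buckets into the corresponding $R_i$, except with probability $e^{-\phi Z/32}\le1/(2H)$. So $x$ is then a $1/2$-suspect with probability at least $1/2$.

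On the other hand, the sets $R_i$ depend on $g$ only through its values at the samples other than $x$. Since $g$ is $(Z+1)$-wise independent, $g(x)$ is uniform given these sets. The scheme before pruning has at most $n^3$ suspects, so $(x,g(x))$ is one of them with probability at most $n^{-9}$. Thus $x$ is noisy with probability at most $2n^{-9}$. A union bound over $x$ finishes the proof. ■

Part (a) shows that an attacker who knows the hash functions can neither slow down reversal nor flood its output. Such an attacker may still hide a change by cancellation, or cause $O(1/\phi)$ false alarms. Part (b) needs traffic that is independent of the hash functions.

### B. Group Testing with Both Kinds of Error

In list-disjunct group testing, pooled tests must identify a small superset of at most $t$ defective items. With $e_0$ false positive and $e_1$ false negative outcomes, a superset of size $O(t)$ requires $\Omega(t\log(n/t)+e_0+te_1)$ tests [12], [13]. Cheraghchi and Nakos [14] give fast decoders that treat the two kinds of error separately, and they ask how to combine them. For the list version, Theorem 1 does so.

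*Corollary 2:* Fix $\gamma>0$ and let $t\le n^{0.99}$. There is a randomized nonadaptive design with $M=O(t\log n+e_0+te_1)$ tests. With probability $1-o(1)$, for every defective set and every pattern of errors within these bounds, a set of $O(t)$ items containing all defectives is found in time $O(M(t\log n)^\gamma)$.

*Proof:* Use Theorem 1 with list size $2t$, $m=8t$ and $\varepsilon=1/4$. By Section II-C, $H=\Theta(\log n)$. Each bucket is a test. Take $Z=1+\lceil4(e_1+e_0/t)/H\rceil$ copies of the design.

The list of a table is its set of positive tests, or the empty set if there are more than $2t$ of them. A defective item misses at most $e_1+e_0/t\le ZH/4$ lists in total. It is therefore a $1/2$-suspect in at least half of the copies. Decode every copy and output the items with this property. Each copy contributes $O(t)$ items, so $O(t)$ items are output. ■

## VI. Related Work

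**Reversal without misses.** Sequential hashing [8] and binary splitting [14], [15] extend a key a few bits at a time. Cheraghchi and Nakos [14] obtain an optimal number of tests and nearly linear decoding on all inputs when no table is missed. Ngo, Porat and Rudra [13] use recursive list recovery, at the price of more tests and quadratic decoding time.

**Guarantees for a fixed input.** Larsen, Nelson, Nguyen and Thorup [16] find heavy hitters in optimal space by joining pieces of keys along an expander, using short random names. Doron and Wootters [3] give fast list recovery for a random encoding and lists derived from unions of codewords. Both guarantees require the input to be independent of the randomness. Our search also follows an expander. Ownership replaces the assumption that names rarely collide, which lets the lists depend on the hash functions.

**Worst-case list recovery.** Parvaresh–Vardy codes handle large lists in polynomial time, but their rate falls as the list size grows [17]. Hemenway and Wootters [18] recover expander codes by propagating choices along edges, in linear time for constant list size. Recent work gives polynomial output size for folded Reed–Solomon codes at capacity [19], explicit codes with nearly optimal output size [4], and almost linear time for constant lists [20]; see [21] for a survey. These results have better rates than ours, and most are explicit. Their running times are not almost linear in the list size. To our knowledge, Theorem 1 is the first result to achieve that on all instances with a constant fraction of errors and constant rate.

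**Borrowed ideas.** Symbols on the edges of an expander with a constraint at each vertex are Tanner and Sipser–Spielman codes [22]. Here the constraints are nonlinear and are supplied by the checksum. Bundling [7], redistribution of symbols [9], recursion on check symbols [10], conditioning in direct products [11], and shortening a list by a random tag are known techniques. The new elements are the reduction in Lemma 6 and the way it is combined with them in Lemmas 7 to 9.

## VII. Conclusion

A sketch can be reversed on every instance in time almost linear in $t\log n$, with a constant fraction of misses and asymptotically no more tables than random hashing needs. The main idea is that a short checksum lets the decoder assign lookup coordinates to list entries after it has seen the lists.

Three questions remain. Can the construction be made explicit? Can its rate approach capacity while the time stays linear in $t$? Can the factor $(\log n)^\gamma$ and the large constants be removed, so that the method becomes usable in a router?

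## References

[1] R. Schweller, Z. Li, Y. Chen, Y. Gao, A. Gupta, Y. Zhang, P. Dinda, M.-Y. Kao, and G. Memik, "Reverse hashing for high-speed network monitoring: Algorithms, evaluation, and applications," in *Proc. IEEE INFOCOM*, 2006.

[2] B. Krishnamurthy, S. Sen, Y. Zhang, and Y. Chen, "Sketch-based change detection: Methods, evaluation, and applications," in *Proc. ACM IMC*, 2003.

[3] D. Doron and M. Wootters, "High-probability list-recovery, and applications to heavy hitters," in *Proc. ICALP*, 2022; ECCC TR20-162.

[4] "Explicit list-recoverable codes with nearly optimal list size at capacity," arXiv:2612.22665, 2026.

[5] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[6] K. S. Kedlaya and C. Umans, "Fast polynomial factorization and modular composition," *SIAM J. Comput.*, vol. 40, 2011.

[7] N. Alon, J. Bruck, J. Naor, M. Naor, and R. M. Roth, "Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

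[8] T. Bu, J. Cao, A. Chen, and P. P. C. Lee, "Sequential hashing: A flexible approach for unveiling significant patterns in high speed networks," *Computer Networks*, vol. 54, 2010.

[9] N. Alon, J. Edmonds, and M. Luby, "Linear time erasure codes with nearly optimal recovery," in *Proc. IEEE FOCS*, 1995.

[10] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[11] R. Impagliazzo, R. Jaiswal, V. Kabanets, and A. Wigderson, "Uniform direct product theorems: Simplified, optimized, and derandomized," *SIAM J. Comput.*, vol. 39, 2010.

[12] M. Cheraghchi, "Noise-resilient group testing: Limitations and constructions," *Discrete Appl. Math.*, vol. 161, 2013.

[13] H. Q. Ngo, E. Porat, and A. Rudra, "Efficiently decodable error-correcting list disjunct matrices and applications," in *Proc. ICALP*, 2011.

[14] M. Cheraghchi and V. Nakos, "Combinatorial group testing and sparse recovery schemes with near-optimal decoding time," in *Proc. IEEE FOCS*, 2020.

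[15] E. Price and J. Scarlett, "A fast binary splitting approach to non-adaptive group testing," in *Proc. RANDOM*, 2020.

[16] K. G. Larsen, J. Nelson, H. L. Nguyen, and M. Thorup, "Heavy hitters via cluster-preserving clustering," in *Proc. IEEE FOCS*, 2016.

[17] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, 2009.

[18] B. Hemenway and M. Wootters, "Linear-time list recovery of high-rate expander codes," in *Proc. ICALP*, 2015.

[19] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, "Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities," in *Proc. ACM STOC*, 2026.

[20] D. Fathollahi, N. Ron-Zewi, and M. Wootters, "Time- and space-efficient list decoding up to capacity," arXiv:2608.15937, 2026.

[21] N. Resch and S. Venkitesh, "List recoverable codes: The good, the bad, and the unknown (hopefully not ugly)," arXiv:2510.07597, 2025.

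[22] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.
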